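\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\opt}{^\star}
\newcommand{\btail}{b_{\mathrm{tail}}}
\newcommand{\bref}{b_{\mathrm{ref}}}

\title{Best-Order Privacy Filters: The Exact Cost of\\ Choosing the R\'enyi Order after the Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'enyi differential privacy composes without loss under fully adaptive queries when its order is fixed in advance. Privacy accountants instead track many orders and accept a query if any one of them certifies the $(\varepsilon,\delta)$ budget. We determine the worst-case privacy of this rule, with exact leading constants as $\delta\to0$. With the tail-bound conversion of the moments accountant, the smallest $\delta'$ for which the rule is $(\varepsilon,\delta')$-private is $(1+o(1))\,\varepsilon\delta/e^2$. For small $\delta$, the moments accountant is therefore a valid privacy filter if $\varepsilon<e^2$ and an invalid one if $\varepsilon>e^2$. With the refined or the optimal conversion, the rule fails at every $\varepsilon$, and $\delta'=(1+o(1))\,\delta\log^2(1/\delta)/(2e)$. Our upper bounds hold for arbitrary mechanisms and any number of rounds. They follow from a sharp maximal inequality for exponential supermartingales over a continuum of parameters. The matching attacks use only randomized response with erasures.
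\end{abstract}

\section{Introduction}
\label{sec:intro}

Long-running uses of differential privacy (DP), such as training with an adaptive noise schedule or serving many analysts from one dataset, must repeatedly decide whether the next query fits within an $(\varepsilon,\delta)$ budget. The privacy parameters of that query may depend on earlier answers. This setting is called \emph{fully adaptive} composition, and a rule that accepts or rejects the queries is a \emph{privacy filter}~\citep{Rogers2016}. R\'enyi differential privacy (RDP)~\citep{Mironov2017} is the standard basis for such rules. For an order $\alpha$ that is fixed before the interaction, it suffices to add up the R\'enyi costs and compare the sum with a budget~\citep{Feldman2021,Lecuyer2021,Haney2023}.

The order is rarely fixed in practice, because the best one depends on the mechanisms that end up being run. The moments accountant~\citep{Abadi2016} and libraries such as Opacus~\citep{Yousefpour2021} track many orders and report the best guarantee. Budget managers accept a query when \emph{some} order is still within budget~\citep{Luo2021,Kuchler2024}. We call this rule the \emph{best-order filter}. It is sound when the sequence of R\'enyi costs is fixed in advance. Under full adaptivity, the certifying order depends on the outputs, and the fixed-order theorems no longer apply.

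To our knowledge, the privacy of this filter has not been determined. A union bound covers finitely many orders, but it diverges as the grid of orders is refined. For symmetric queries, a recent result on exact accounting implies $(\chi\cdot(\varepsilon+1),\chi\cdot\delta)$-DP, where $\chi$ grows logarithmically with the number of rounds~\citep{Regehr2026}. Neither result says whether the filter keeps its stated guarantee. Our goal is to answer this question and to find the exact loss when it does not.

Our first contribution, in Section~\ref{sec:maximal}, is a maximal inequality that bounds what can be gained by choosing the parameter of an exponential supermartingale in hindsight. At level $e^n$, each unit of logarithmic range of the parameter counts as $(1+o(1))\,n/e$ terms of a union bound. The inequality needs no assumption on the increments, and the constant $1/e$ is optimal.

Our second contribution, in Section~\ref{sec:filter}, combines this inequality with a matching attack. The answer depends on the conversion from RDP to $(\varepsilon,\delta)$-DP. The original tail-bound conversion has slack, and for small $\delta$ this slack pays for the adaptive order up to the threshold $\varepsilon=e^2\approx7.39$. The refined conversions~\citep{Balle2020,Canonne2020,Asoodeh2021} remove the slack. With them, $\delta$ is inflated by a factor of $(1+o(1))\log^2(1/\delta)/(2e)$, which is the most that any sound conversion can lose. We also give non-asymptotic bounds, and Section~\ref{sec:numerical} evaluates them at common budgets. Section~\ref{sec:related} compares the results with earlier work.

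\section{Preliminaries}
\label{sec:prelim}

Throughout, $\varepsilon>0$, $\delta\in(0,1)$, and $N=\log(1/\delta)$. Logarithms are natural and $x_+=\max\{x,0\}$. We index a R\'enyi order $\alpha>1$ by $\lambda=\alpha-1$, and we also refer to $\lambda$ as the order.

\paragraph{Privacy definitions}
A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on any two neighboring datasets satisfy $P(A)\le e^\varepsilon Q(A)+\delta$ for all events $A$. When $P\ll Q$, the \emph{privacy loss} $S=\log(dP/dQ)$ satisfies
\begin{equation}\label{eq:hockey}
\sup_A\,\bigl(P(A)-e^\varepsilon Q(A)\bigr)\;=\;\E_P\bigl[(1-e^{\varepsilon-S})_+\bigr]\;\le\;\E_P\bigl[(S-\varepsilon)_+\bigr].
\end{equation}
The R\'enyi divergence is $D_{1+\lambda}(P\|Q)=\lambda^{-1}\log\E_P[e^{\lambda S}]$, and it is infinite unless $P\ll Q$. A mechanism is $(1+\lambda,\rho)$-RDP if this divergence is at most $\rho$ for all ordered pairs of neighbors.

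\paragraph{Budget curves}
A \emph{budget curve} is a function $b\colon\Lambda\to\Real$ on a set of orders $\Lambda\subseteq(0,\infty)$. Its \emph{exponent} is
\[
n(\lambda)\;=\;\lambda\,(\varepsilon-b(\lambda)).
\]
The curve is \emph{$(\varepsilon,\delta)$-sound} if, for each $\lambda\in\Lambda$, every $(1+\lambda,b(\lambda))$-RDP mechanism is $(\varepsilon,\delta)$-DP. Let $\kappa(\lambda)=\lambda^\lambda/(1+\lambda)^{1+\lambda}<1$. Elementary calculus gives, for all $s\in\Real$,
\begin{equation}\label{eq:kappa}
(1-e^{-s})_+\le\kappa(\lambda)e^{\lambda s},\qquad
\frac1{e(1+\lambda)}\le\kappa(\lambda)\le\frac1{e\lambda},\qquad
-1<\frac{d\log\kappa}{d\log\lambda}<0 .
\end{equation}
Two sound curves on $\Lambda=(0,\infty)$ are in common use:
\[
\btail(\lambda)=\varepsilon-\frac N\lambda,
\qquad\qquad
\bref(\lambda)=\varepsilon-\frac{N+\log\kappa(\lambda)}\lambda .
\]
The first is the tail-bound conversion of the moments accountant~\citep{Abadi2016,Mironov2017}. The second is the refined conversion of~\citep{Balle2020,Canonne2020}. The optimal conversion of~\citep{Asoodeh2021} gives a sound curve that is at least $\bref$.

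\paragraph{Best-order filter}
In each round $t=1,\dots,T$, an analyst sees all earlier outputs and submits a mechanism together with a function $\rho_t$, such that the mechanism is $(1+\lambda,\rho_t(\lambda))$-RDP for all $\lambda$. The best-order filter with curve $b$ runs the mechanism if
\begin{equation}\label{eq:rule}
\sum_{i\le t}\rho_i(\lambda)\;\le\;b(\lambda)\qquad\text{for some }\lambda\in\Lambda .
\end{equation}
Otherwise it substitutes a constant mechanism and sets $\rho_t=0$. Let $\delta\opt(b)$ be the smallest $\delta'$ such that the transcript is $(\varepsilon,\delta')$-DP for every finite $T$ and every analyst. The filter is \emph{valid} if $\delta\opt(b)\le\delta$. Enlarging $\Lambda$ or $b$ cannot decrease $\delta\opt(b)$, because an analyst can enforce the smaller curve on itself.

\paragraph{Exponential supermartingales}
Let $L_1,\dots,L_T$ be real random variables adapted to a filtration, and let $\E_t$ denote expectation under the conditional law of $L_t$ given the past. For $\lambda>0$, define
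\begin{equation}\label{eq:M}
S=\sum_{t=1}^TL_t,\qquad
\psi_t(\lambda)=\log\E_t[e^{\lambda L_t}],\qquad
\Psi=\sum_{t=1}^T\psi_t,\qquad
M(\lambda)=e^{\lambda S-\Psi(\lambda)},
\end{equation}
with $M(\lambda)=0$ when $\Psi(\lambda)=\infty$. The following facts are standard, and Appendix~\ref{app:prelim} recalls their proof.

\begin{lemma}\label{lem:basic}
For each $\lambda>0$, we have $\E[M(\lambda)]\le1$. On every sample path, $\Psi$ is convex and $\Psi(\lambda)/\lambda$ is nondecreasing.
\end{lemma}

To analyze the filter, we fix an ordered pair of neighbors and condition on the analyst's coins. We let $L_t$ be the privacy loss of round $t$ and take expectations under the first dataset. Accepted mechanisms have a finite R\'enyi divergence, so $L_t$ is finite and $S$ is the privacy loss of the transcript. Moreover, $0\le\psi_t(\lambda)\le\lambda\rho_t(\lambda)$. If $S>\varepsilon$, then some query was accepted, and the last acceptance provides a \emph{witness}: a random order $\hat\lambda\in\Lambda$ such that
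\begin{equation}\label{eq:witness}
0\le\Psi(\hat\lambda)\le\hat\lambda\,b(\hat\lambda),
\qquad\text{and hence}\qquad
\hat\lambda\,(S-\varepsilon)\le\log M(\hat\lambda)-n(\hat\lambda).
\end{equation}
For a finite $\Lambda$, combining \eqref{eq:hockey}, \eqref{eq:kappa}, and \eqref{eq:witness} with $M(\hat\lambda)\kappa(\hat\lambda)e^{-n(\hat\lambda)}\le\sum_\lambda M(\lambda)\kappa(\lambda)e^{-n(\lambda)}$ gives the union bound
\begin{equation}\label{eq:union}
\delta\opt(b)\;\le\;\sum_{\lambda\in\Lambda:\,b(\lambda)\ge0}\kappa(\lambda)\,e^{-n(\lambda)} .
\end{equation}

\section{A Maximal Inequality over Orders}
\label{sec:maximal}

This section replaces the union bound by an inequality that covers an interval of orders. It applies to any adapted real sequence and does not involve privacy. The proofs are in Appendix~\ref{app:maximal}.

For $0<\lambda_1\le\lambda_2$, let
\[
M\opt=\sup_{\lambda\in[\lambda_1,\lambda_2]}M(\lambda),\qquad\qquad\ell=\log(\lambda_2/\lambda_1).
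\]

\begin{theorem}[Maximal Inequality]\label{thm:maximal}
For every adapted real sequence and every $n\ge1$,
\[
\E\bigl[\min\{M\opt,e^n\}\bigr]\;\le\;4+\frac{n+30\sqrt n}{e}\cdot\ell .
\]
\end{theorem}

The proof shows that a peak of $M$ cannot be narrow, so that its height is controlled by $\int M(\lambda)\,d\lambda/\lambda$. Monotonicity of $\Psi(\lambda)/\lambda$ bounds the left side of a peak of height $e^n$ and gives it a logarithmic width of about $1/n$. There is no such bound on the right side, where $M$ can drop to zero at once. A steep drop, however, is caused by outcomes so rare that they can be truncated at little cost. After truncation, we compare the peak with that of a Poisson likelihood with one observed event, whose width is about $e/n$.

The leading constant $1/e$ cannot be lowered, since a smaller one would contradict the lower bound in Theorem~\ref{thm:tail} below. In view of~\eqref{eq:witness}, we apply the inequality in the following form.

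\begin{corollary}\label{cor:excess}
For every $n\ge1$,
\[
\E\bigl[(\log M\opt-n)_+\bigr]\;\le\;e^{-n}\left(3+\frac{n+150\sqrt n}{e^2}\cdot\ell\right).
\]
\end{corollary}

\section{Privacy of the Best-Order Filter}
\label{sec:filter}

We first describe an attack, then show that it matches Corollary~\ref{cor:excess}, and finally give a bound that is useful at moderate $\delta$. The proofs are in Appendix~\ref{app:filter}.

\subsection{An Attack That Spends Each Order in Turn}

Let $f$ be a $\{-1,+1\}$-valued query that differs on some pair of neighbors. For $x\ge0$ and $0<q\le1/(1+e^{-x})$, the mechanism $\mathsf A(q,x)$ outputs $f$ with probability $q$, outputs $-f$ with probability $qe^{-x}$, and outputs $0$ otherwise. It is $(x,0)$-DP. On a pair where $f$ differs, its divergence in either direction satisfies
\begin{equation}\label{eq:cost}
e^{\lambda D_{1+\lambda}}\;=\;1+q(e^{\lambda x}-1)+qe^{-x}(e^{-\lambda x}-1)\;\le\;1+q(e^{\lambda x}-1).
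\end{equation}
Ordinary randomized response is $\mathsf{RR}(y)=\mathsf A(1/(1+e^{-y}),y)$.

The attacker goes through orders $\lambda_1>\dots>\lambda_k$. At stage $j$, it submits $\mathsf A(q_j,x_j)$ with a very small $q_j$. If the output is $+1$, it spends the remaining budget of order $\lambda_j$ on $\mathsf{RR}(y_j)$ and stops. Otherwise it moves to the next stage. By~\eqref{eq:cost}, a query that has a noticeable cost at order $\lambda_j$ can be almost free at a slightly smaller order. Each stage is therefore a nearly fresh attempt to push the loss above $\varepsilon$.

\begin{theorem}[Attack]\label{thm:attack}
Let $\lambda_1>\dots>\lambda_k$ be orders in $\Lambda$ with $n_j=n(\lambda_j)\ge0$. Suppose that $w_j>0$ and $v_j\ge\log2$ satisfy $\eta:=\sum_jw_je^{-n_j}\le1/2$ and
\begin{equation}\label{eq:ladder}
\sum_{i\le j}\log\Bigl(1+w_i\,e^{-n_i(1-\lambda_j/\lambda_i)}\Bigr)\;\le\;v_j\;\le\;\lambda_jb(\lambda_j),\qquad j=1,\dots,k .
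\end{equation}
Let $g_j=\lambda_jb(\lambda_j)-v_j$. Then an analyst with at most $k+1$ queries shows that
\[
\delta\opt(b)\;\ge\;(1-2\eta)\sum_{j=1}^k\kappa(\lambda_j)e^{-n_j}\cdot w_je^{-v_j}\cdot\bigl(1-\tfrac12e^{-2g_j}\bigr).
\]
\end{theorem}

On a dense grid, we take small weights $w_j$ and keep $v_j$ close to $1$. The attack then collects $n/e$ terms of the union bound per unit of $\log\lambda$, which is the rate in Theorem~\ref{thm:maximal}.

\begin{corollary}\label{cor:dense}
Let $[\lambda_-,\lambda_+]\subseteq\Lambda$ with $\log(\lambda_+/\lambda_-)\le N$. Suppose that, on this interval, $n$ is nonincreasing and $1$-Lipschitz in $\log\lambda$, that $\sqrt N\le n(\lambda)\le N$, and that $\lambda b(\lambda)\ge\sqrt N$. Then, uniformly over such curves as $N\to\infty$,
\[
\delta\opt(b)\;\ge\;\frac{1-o(1)}{e}\int_{\lambda_-}^{\lambda_+}\kappa(\lambda)\,n(\lambda)\,e^{-n(\lambda)}\,\frac{d\lambda}\lambda .
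\]
\end{corollary}

\subsection{The Exact Privacy Cost}

Our first main result concerns the tail-bound conversion over all real orders.

\begin{theorem}[Moments Accountant]\label{thm:tail}
For every fixed $\varepsilon>0$, as $\delta\to0$,
\[
\delta\opt(\btail)\;=\;(1+o(1))\cdot\frac{\varepsilon}{e^2}\cdot\delta .
\]
In particular, for all sufficiently small $\delta$, the filter is valid if $\varepsilon<e^2$ and invalid if $\varepsilon>e^2$.
\end{theorem}

The constant threshold comes from two effects that cancel. Only orders $\lambda\ge N/\varepsilon$ have a nonnegative budget. At each of them, the tail-bound conversion overstates $\delta$ by a factor of about $e\lambda$. Adaptivity contributes $N/e$ effective orders per unit of $\log\lambda$. The net factor is $\int_{N/\varepsilon}^\infty(N/e)(e\lambda)^{-1}\,d\lambda/\lambda=\varepsilon/e^2$.

The refined conversion has no such slack. All orders up to about $1/\delta$ then contribute, and the next theorem shows that no sound conversion loses more.

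\begin{theorem}[Refined Conversions]\label{thm:refined}
Fix $\varepsilon>0$. As $\delta\to0$, uniformly over all $(\varepsilon,\delta)$-sound budget curves $b$,
\[
\delta\opt(b)\;\le\;(1+o(1))\cdot\frac{\log^2(1/\delta)}{2e}\cdot\delta .
\]
Equality holds for $\bref$, and hence for every sound curve $b\ge\bref$, including the optimal conversion.
\end{theorem}

The theorem also gives the repair. To guarantee $(\varepsilon,\delta)$-DP with the refined conversion over all orders, run the filter with $(2e-o(1))\,\delta/\log^2(1/\delta)$ in place of $\delta$. No constant larger than $2e$ works, and $\varepsilon$ does not need to change.

\subsection{A Non-asymptotic Guarantee}

The lower-order term in Corollary~\ref{cor:excess} is large at practical values of $\delta$. The following bound uses only the left side of each peak. It gives up a factor of $e$ asymptotically, but its other constants are small.

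\begin{theorem}\label{thm:explicit}
Let $\Lambda$ be an interval with smallest element $\lambda_0>0$, and let $b$ be nondecreasing and continuously differentiable on $\Lambda$. Then
\[
\delta\opt(b)\;\le\;\frac1e\left(\frac{e^{-n(\lambda_0)}}{\lambda_0}+\int_\Lambda e^{-n(\lambda)}\,b'(\lambda)\,d\lambda\right).
\]
In particular, for all $\varepsilon$ and $\delta$, and for $0<\lambda_0\le\lambda_1\le1/\delta-1$,
\begin{equation}\label{eq:explicit}
\delta\opt(\btail)\le\frac\varepsilon e\Bigl(1+\frac1N\Bigr)\delta,
\qquad\quad
\delta\opt\bigl(\bref|_{[\lambda_0,\lambda_1]}\bigr)\le\Bigl(1+\frac1{\lambda_0}\Bigr)\Bigl(1+N\log\frac{\lambda_1}{\lambda_0}\Bigr)\delta .
\end{equation}
\end{theorem}

\section{Numerical Illustration}
\label{sec:numerical}

The difference between the two conversions is already visible at ordinary budgets. All numbers in this section are direct evaluations of the formulas above.

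By~\eqref{eq:explicit}, the tail-bound filter is valid whenever $\varepsilon\le eN/(N+1)$. This covers every budget with $\varepsilon\le2.5$ and $\delta\le10^{-5}$, for any set of orders.

The refined filter can fail with only four orders. Take $(\varepsilon,\delta)=(3,10^{-7})$ and the orders in Table~\ref{tab:example}. Every exponent exceeds $10.9$, and $\lambda_j/\lambda_i<1/2$ for $i<j$. With $w_j=10$, the left side of~\eqref{eq:ladder} is at most $\log11+30e^{-5.45}$, so we may take $v_j=\log11+0.13$. Then $\eta<10^{-3}$, $g_j>5$, and $w_je^{-v_j}>0.79$. Since $\kappa(\lambda_j)e^{-n_j}=\delta$, Theorem~\ref{thm:attack} and~\eqref{eq:union} give
\[
3.1\,\delta\;\le\;\delta\opt\;\le\;4\,\delta .
\]
The attack uses at most five queries.

\begin{table}[t]
\centering
\begin{tabular}{l|rrrr}
\toprule
R\'enyi order $\alpha=1+\lambda$ & 64 & 32 & 16 & 8\\
\midrule
Exponent $n(\lambda)$ & 10.97 & 11.67 & 12.38 & 13.10\\
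Scaled budget $\lambda\,\bref(\lambda)$ & 178.03 & 81.33 & 32.62 & 7.90\\
\bottomrule
\end{tabular}
\caption{The refined budget curve at $(\varepsilon,\delta)=(3,10^{-7})$.}
\label{tab:example}
\end{table}

We do not claim that any deployed system is broken. With the tail-bound conversion on a sparse grid, the right side of~\eqref{eq:union} is often below $\delta$. The example shows that replacing this conversion by a tighter one can turn a valid filter into an invalid one.

\section{Related Work}
\label{sec:related}

Privacy filters were introduced by \citet{Rogers2016}. The fixed-order R\'enyi filter is due to \citet{Feldman2021} and \citet{Lecuyer2021}, and the supermartingale in~\eqref{eq:M} underlies the analysis in~\citep{Feldman2021}. \citet{Lecuyer2021} also considers tracking a finite set of orders. Later work treats approximate DP~\citep{Whitehouse2023}, Gaussian DP~\citep{Koskela2023}, and concurrent interaction~\citep{Haney2023}. Table~\ref{tab:related} lists the guarantees closest to ours.

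\begin{table}[t]
\centering
\small
\begin{tabular}{l|l|l}
\toprule
Filter & Source & Guarantee for the budget $(\varepsilon,\delta)$\\
\midrule
One fixed order & \citep{Feldman2021,Lecuyer2021} & $(\varepsilon,\delta)$\\
Best of $k$ orders & union bound & $(\varepsilon,k\delta)$\\
Exact accounting, symmetric queries & \citep{Regehr2026} & $(\chi(\varepsilon+1),\chi\delta)$ with $\chi=O_{\varepsilon,\delta}(\log T)$\\
\midrule
Best of all orders, tail bound & Theorem~\ref{thm:tail} & $(\varepsilon,(1+o(1))\,\varepsilon\delta/e^2)$, tight\\
Best of all orders, refined or optimal & Theorem~\ref{thm:refined} & $(\varepsilon,(1+o(1))\,\delta\log^2(1/\delta)/(2e))$, tight\\
\bottomrule
\end{tabular}
\caption{Guarantees under fully adaptive composition.}
\label{tab:related}
\end{table}

\citet{Regehr2026} and \citet{Tran2026} study the \emph{natural} filter, which composes the realized mechanisms by exact accounting, and show that it is invalid in general. The natural filter accepts every sequence that a sound best-order filter accepts. The upper bound of~\citep{Regehr2026} therefore carries over to our setting for symmetric queries. Counterexamples do not carry over, because a R\'enyi accountant may reject their queries. Our upper bounds, in turn, do not cover the natural filter.

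Optimizing a Chernoff bound over its parameter defines the entropic value-at-risk~\citep{Ahmadi2012}. \citet{Hau2022} optimize this quantity in Markov decision processes by rounding the parameter down to a grid that is uniform in $1/\lambda$, using the monotonicity in Lemma~\ref{lem:basic}. Theorem~\ref{thm:explicit} uses a continuous form of this rounding. Integrating exponential supermartingales over their parameter is the method of mixtures~\citep{Robbins1970,delaPena2004}, and union bounds over geometric grids are known as peeling or stitching~\citep{Garivier2011,Howard2021}. These methods are usually applied to a cumulant bound of a prescribed shape, whereas the function $\Psi$ in Theorem~\ref{thm:maximal} is arbitrary and random. Our proof also uses Herbst's identity for the derivative of $\Psi(\lambda)/\lambda$~\citep{Boucheron2013} and a standard comparison between the variance and the mean of a bounded log-likelihood ratio, which we prove in Lemma~\ref{lem:variance}.

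\section{Conclusion and Future Work}
\label{sec:conclusion}

We determined the leading-order privacy cost of choosing the R\'enyi order after a fully adaptive interaction. The tail-bound conversion multiplies $\delta$ by $\varepsilon/e^2$, and the refined conversions multiply it by $\log^2(1/\delta)/(2e)$. Neither requires a change in $\varepsilon$ or a bound on the number of rounds.

Two questions remain. Our threshold $e^2$ is asymptotic, and we do not know the exact range of valid $\varepsilon$ at a fixed $\delta$. Our attack also relies on pure-DP queries that rarely respond. The cost may be smaller for an analyst who is restricted to subsampled Gaussian mechanisms.

\appendix

\section{Proofs of Section~\ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The factor $e^{\lambda L_t-\psi_t(\lambda)}$ has conditional mean $1$ if $\psi_t(\lambda)<\infty$ and $0$ otherwise. Iterated conditioning gives $\E[M(\lambda)]\le1$. Each $\psi_t$ is convex by H\"older's inequality, and $\psi_t(\lambda)/\lambda$ is nondecreasing by Jensen's inequality.
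\end{proof}

\section{Proofs of Section~\ref{sec:maximal}}
\label{app:maximal}

The set on which $\Psi$ is finite is an initial segment of $(0,\infty)$, and $\Psi$ is continuous on it. The supremum $M\opt$ can thus be taken over the rationals and the two endpoints, so it is measurable.

The first lemma bounds the curvature of a cumulant generating function when the tilted density is bounded.

\begin{lemma}\label{lem:variance}
Let $W$ be a real random variable that is bounded above, and let $\psi(\lambda)=\log\E[e^{\lambda W}]$. If $\lambda>0$, $B\ge0$, and $\lambda W-\psi(\lambda)\le B$ almost surely, then
\[
0\;\le\;\lambda^2\psi''(\lambda)\;\le\;(B+2)\bigl(\lambda\psi'(\lambda)-\psi(\lambda)\bigr).
\]
\end{lemma}

\begin{proof}
The function $\psi$ is smooth on $(0,\infty)$. Let $Y=\lambda W-\psi(\lambda)$, so that $\E[e^Y]=1$. The quantity $\lambda^2\psi''(\lambda)$ is the variance of $Y$ under the density $e^Y$, so it lies in $[0,\E[Y^2e^Y]]$. Also, $\lambda\psi'(\lambda)-\psi(\lambda)=\E[Ye^Y-e^Y+1]$. For $y\le B$ of either sign,
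\[
y^2e^y=\int_0^y(z+2)\,ze^z\,dz\;\le\;(B+2)\int_0^yze^z\,dz=(B+2)(ye^y-e^y+1).
\]
Taking expectations proves the claim.
\end{proof}

The second lemma is deterministic. It shows that the curvature bound rules out narrow peaks.

\begin{lemma}\label{lem:peak}
Let $\Psi$ be twice continuously differentiable on $[\lambda_1,\lambda_2]$, and let $K(\lambda)=\lambda\Psi'(\lambda)-\Psi(\lambda)$. Suppose that $0\le\lambda^2\Psi''\le\beta K$ on this interval for some $\beta\ge2$. Then, for any $S\in\Real$, the function $M(\lambda)=e^{\lambda S-\Psi(\lambda)}$ satisfies
\[
\min\Bigl\{\max_{[\lambda_1,\lambda_2]}M,\;e^{\beta-1}\Bigr\}\;\le\;M(\lambda_1)+M(\lambda_2)+\frac\beta e\int_{\lambda_1}^{\lambda_2}M(\lambda)\,\frac{d\lambda}\lambda .
\]
\end{lemma}

\begin{proof}
The claim is immediate if the maximum is attained at an endpoint. Otherwise, let $\bar\lambda$ be an interior maximizer and let $m=\log M(\bar\lambda)$. Then $S=\Psi'(\bar\lambda)$, and so $m=K(\bar\lambda)\ge0$.

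Since $\lambda K'=\lambda^2\Psi''\le\beta K$, the function $K(\lambda)\lambda^{-\beta}$ is nonincreasing. Write $r=\lambda/\bar\lambda$. Then $K(\lambda)\le mr^\beta$ for $r\ge1$, and $K(\lambda)\ge mr^\beta$ for $r\le1$. The derivative of $\lambda^{-1}\log M(\lambda)$ is $-K(\lambda)/\lambda^2$. Integrating from $\bar\lambda$ in either direction gives
\[
\frac{\log M(\lambda)}\lambda\;\ge\;\frac m{\bar\lambda}\left(1-\frac{r^{\beta-1}-1}{\beta-1}\right).
\]
Let $H(\theta)=e^\theta-1-\theta$. Multiplying by $\lambda$ and using $r-1\ge\log r$, we obtain
\[
\log M(\lambda)\;\ge\;m-\frac m{\beta-1}\bigl(r^\beta-1-\beta(r-1)\bigr)\;\ge\;m-\frac m{\beta-1}\,H(\beta\log r).
\]
Let $c=\max\{1,m/(\beta-1)\}$. The function $H$ is nonnegative and convex with $H(0)=0$, so $cH(\theta)\le H(c\theta)$. In the variable $v=r^{c\beta}$, it follows that
\[
M(\lambda)\;\ge\;e^m\cdot v\,e^{1-v}.
\]
Let $v_1\le1\le v_2$ correspond to the endpoints. Because $d\lambda/\lambda=dv/(c\beta v)$,
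\[
\frac{c\beta}e\int_{\lambda_1}^{\lambda_2}M(\lambda)\,\frac{d\lambda}\lambda\;\ge\;e^m(e^{-v_1}-e^{-v_2}).
\]
In addition, $M(\lambda_1)\ge e^mv_1\ge e^m(1-e^{-v_1})$ and $M(\lambda_2)\ge e^me^{-v_2}$. Adding these three bounds and using $c\ge1$ shows that the right side of the lemma is at least $e^m/c$. This equals $e^m$ if $m\le\beta-1$. Otherwise it equals $(\beta-1)e^m/m\ge e^{\beta-1}$, since $e^m/m$ increases on $[1,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximal}]
In the first three steps we assume that $\ell\le n^{-1/2}$. Define
\[
B=n+2\sqrt n\ge3,\qquad\lambda_0=\lambda_1\cdot\frac{B-2}{B-1},\qquad\beta=B\cdot\frac{\lambda_2}{\lambda_0}+2 .
\]
We have $B(B-1)/(B-2)\le B+3\le n+5\sqrt n$ and $e^\ell\le1+2/\sqrt n$. Hence
\begin{equation}\label{eq:beta}
n+1\;\le\;\beta\;\le\;n+7\sqrt n+12\;\le\;n+19\sqrt n .
\end{equation}

\emph{Step 1: truncation.}
The function $u\mapsto\E_t[e^{\lambda_0\min\{L_t-u,0\}}]$ is continuous and nonincreasing, with limits $1$ and $0$. Let $u_t$ be the smallest point at which it equals $e^{-B}$. This level depends only on the past. Let $W_t=\min\{L_t,u_t\}$, and define $\tilde\psi_t$, $\tilde\Psi$, and $\tilde M$ from the sequence $(W_t)$ as in~\eqref{eq:M}.

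By construction, $\lambda_0u_t-\tilde\psi_t(\lambda_0)=B$. Since $\tilde\psi_t(\lambda)/\lambda$ is nondecreasing, every $\lambda\in[\lambda_1,\lambda_2]$ satisfies
\[
\lambda W_t-\tilde\psi_t(\lambda)\;\le\;\lambda\bigl(u_t-\tilde\psi_t(\lambda_0)/\lambda_0\bigr)\;=\;B\lambda/\lambda_0\;\le\;\beta-2 .
\]
Apply Lemma~\ref{lem:variance} to each conditional law and sum over $t$. This shows that $\tilde\Psi$ satisfies the hypothesis of Lemma~\ref{lem:peak} on every sample path.

\emph{Step 2: paths that are not truncated.}
Let $J$ be the event that $L_t>u_t$ for some $t$. Outside $J$, we have $\sum_tW_t=S$. Since $\tilde\Psi\le\Psi$, it follows that $M\le\tilde M$ there. Lemma~\ref{lem:peak}, the bound $n\le\beta-1$, and $\E[\tilde M(\lambda)]\le1$ give
\begin{equation}\label{eq:offJ}
\E\bigl[\min\{M\opt,e^n\}\,\mathbf 1_{J^c}\bigr]\;\le\;2+\beta\ell/e .
\end{equation}

\emph{Step 3: paths that are truncated.}
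Let $a_t$ be the conditional probability of $\{L_t>u_t\}$. Consider a path with $M\opt>1$, and choose $\lambda\in[\lambda_1,\lambda_2]$ with $M(\lambda)>1$. Every $\psi_t$ is then finite at $\lambda$, and hence smooth at $\lambda_0<\lambda$. Let $F_t=e^{\lambda_0L_t-\psi_t(\lambda_0)}$, and let $z_t=\E_t[e^{\lambda_0L_t}\mathbf 1_{\{L_t\le u_t\}}]$. Then
\[
\E_t\bigl[F_t\mathbf 1_{\{L_t>u_t\}}\bigr]
\;=\;1-z_te^{-\psi_t(\lambda_0)}
\;\ge\;1-z_te^{-\tilde\psi_t(\lambda_0)}
\;=\;a_te^{\lambda_0u_t-\tilde\psi_t(\lambda_0)}
\;=\;e^Ba_t .
\]
The function $h(x)=x\log x-x+1$ is nonnegative, convex, and increasing on $[1,\infty)$. Jensen's inequality on the event $\{L_t>u_t\}$ therefore gives
\[
\lambda_0\psi_t'(\lambda_0)-\psi_t(\lambda_0)\;=\;\E_t[h(F_t)]\;\ge\;a_t\,h(e^B)\;\ge\;(B-1)e^Ba_t .
\]
We now use $S>\Psi(\lambda)/\lambda$, the tangent bound $\Psi(\lambda)\ge\Psi(\lambda_0)+(\lambda-\lambda_0)\Psi'(\lambda_0)$, and $1-\lambda_0/\lambda\ge1/(B-1)$:
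\[
\log M(\lambda_0)\;\ge\;\frac{\lambda_0}\lambda\Psi(\lambda)-\Psi(\lambda_0)
\;\ge\;\Bigl(1-\frac{\lambda_0}\lambda\Bigr)\bigl(\lambda_0\Psi'(\lambda_0)-\Psi(\lambda_0)\bigr)
\;\ge\;e^B\sum_ta_t .
\]
Thus $M\opt>1$ implies that $M(\lambda_0)\ge e^B$ or that $\sum_ta_t\le a:=Be^{-B}$. The first event has probability at most $e^{-B}$. For the second, each $a_t$ depends only on the past, so
\[
\Prob\Bigl(J\cap\Bigl\{\sum_ta_t\le a\Bigr\}\Bigr)
\;\le\;\E\sum_t\mathbf 1_{\{L_t>u_t\}}\mathbf 1_{\{a_1+\dots+a_t\le a\}}
\;=\;\E\sum_ta_t\mathbf 1_{\{a_1+\dots+a_t\le a\}}\;\le\;a .
\]
Since $B+1=(1+\sqrt n)^2\le e^{2\sqrt n}$, we get $\Prob(J\cap\{M\opt>1\})\le(B+1)e^{-B}\le e^{-n}$. Consequently, $\E[\min\{M\opt,e^n\}\mathbf 1_J]\le2$. Together with \eqref{eq:beta} and \eqref{eq:offJ}, this yields
\[
\E\bigl[\min\{M\opt,e^n\}\bigr]\;\le\;4+(n+19\sqrt n)\,\ell/e .
\]

\emph{Step 4: long intervals.}
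Split a general interval into at most $1+\ell\sqrt n$ pieces of logarithmic length at most $n^{-1/2}$, and add the bounds. The total is at most $4+4\ell\sqrt n+(n+19\sqrt n)\ell/e$. The theorem follows because $4e<11$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:excess}]
Let $m=n+\sqrt n\le2n$. Since $u\le e^{u-1}$, every real $u$ satisfies
\[
u_+\;\le\;e^{\min\{u,\sqrt n\}-1}+(u-\sqrt n)_+ .
\]
Apply this to $u=\log M\opt-n$. By Theorem~\ref{thm:maximal}, the first term has expectation
\[
e^{-n-1}\,\E\bigl[\min\{M\opt,e^m\}\bigr]\;\le\;e^{-n}\bigl(4/e+(n+44\sqrt n)\,\ell/e^2\bigr).
\]
Theorem~\ref{thm:maximal} and Markov's inequality give $\Prob(M\opt\ge e^r)\le e^{-r}(4+12r\ell)$ for $r\ge1$. The second term thus has expectation at most
\[
\int_m^\infty e^{-r}(4+12r\ell)\,dr\;=\;e^{-m}\bigl(4+12(m+1)\ell\bigr)\;\le\;e^{-n}\bigl(4/e+36\ell/e\bigr),
\]
where we used $(z^2+z+1)e^{-z}\le3/e$ for $z=\sqrt n\ge1$. The claim follows from $8/e<3$ and $44+36e<150$.
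\end{proof}

\section{Proofs of Section~\ref{sec:filter}}
\label{app:filter}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
We choose the queries, check that the filter accepts them, and then evaluate~\eqref{eq:hockey}.

\emph{The queries.}
Let $\pi(y)=1/(1+e^{-y})$. For $\mathsf{RR}(y)$, the quantity $e^{\lambda_jD_{1+\lambda_j}}$ equals
\[
G_j(y)=\pi(y)e^{\lambda_jy}+(1-\pi(y))e^{-\lambda_jy}.
\]
This function is continuous, $G_j(0)=1$, and $\frac12e^{\lambda_jy}\le G_j(y)\le e^{\lambda_jy}$ for $y\ge0$. Since $g_j\ge0$, there is $y_j\ge0$ with $G_j(y_j)=e^{g_j}$. It satisfies
\begin{equation}\label{eq:yj}
g_j\le\lambda_jy_j\le g_j+\log2,\qquad\qquad\pi(y_j)e^{\lambda_jy_j}\ge e^{g_j}-\tfrac12e^{-g_j}.
\end{equation}
Define
\[
x_j=\varepsilon+\log(1+1/\lambda_j)-y_j,\qquad\qquad q_j=w_je^{-\lambda_jx_j}.
\]
By~\eqref{eq:yj}, we have $\lambda_jx_j\ge\lambda_j\varepsilon-g_j-\log2=n_j+v_j-\log2\ge n_j\ge0$. Hence $\sum_jq_j\le\eta\le1/2$, and every $\mathsf A(q_j,x_j)$ is well defined. The analyst declares the exact R\'enyi curve of each query.

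\emph{Acceptance.}
For $i\le j$, the bound $\lambda_ix_i\ge n_i$ gives
\[
q_ie^{\lambda_jx_i}\;=\;w_ie^{-\lambda_ix_i(1-\lambda_j/\lambda_i)}\;\le\;w_ie^{-n_i(1-\lambda_j/\lambda_i)} .
\]
By \eqref{eq:cost} and \eqref{eq:ladder}, the first $j$ stages cost at most $v_j/\lambda_j$ at order $\lambda_j$. The query $\mathsf{RR}(y_j)$ costs $g_j/\lambda_j$, and the sum is at most $b(\lambda_j)$. The order $\lambda_j$ therefore certifies both queries of stage $j$.

\emph{The privacy loss.}
Take neighbors on which $f=+1$ and $f=-1$, respectively. Consider the transcript with $j-1$ zeros followed by $+1,+1$. Under the first dataset, its probability is at least $(1-2\eta)q_j\pi(y_j)$. Its loss is $S=x_j+y_j$, so $1-e^{\varepsilon-S}=1/(1+\lambda_j)$. By~\eqref{eq:yj},
\[
\frac{q_j\pi(y_j)}{1+\lambda_j}\;=\;w_j\kappa(\lambda_j)e^{-\lambda_j\varepsilon}\cdot\pi(y_j)e^{\lambda_jy_j}\;\ge\;w_j\kappa(\lambda_j)e^{-n_j-v_j}\bigl(1-\tfrac12e^{-2g_j}\bigr).
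\]
These $k$ transcripts are distinct, and summing their contributions to~\eqref{eq:hockey} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Let $\omega=N^{-2}$. Use all points $\lambda_j=\lambda_+e^{-(j-1)\omega}$ that lie in $[\lambda_-,\lambda_+]$, with weights $w_j=n_j\omega$. Then $\sum_jw_j\le N^2+1$, and so $\eta\le(N^2+1)e^{-\sqrt N}=o(1)$.

Fix $j$. For $i\le j$, write $\tau=(j-i)\omega$. The $i$-th term in~\eqref{eq:ladder} is at most $w_i\exp(-n_i(1-e^{-\tau}))$. Let $\tau_0=N^{-1/4}$, and assume that $N$ is large.

If $\tau\le\tau_0$, then $n_j-\tau_0\le n_i\le n_j$ and $1-e^{-\tau}\ge(1-\tau_0)\tau$. Hence $n_i(1-e^{-\tau})\ge(1-2\tau_0)n_j\tau$. Using $1/(1-e^{-z})\le1+1/z$, these terms sum to at most
\[
\frac{n_j\omega}{1-e^{-(1-2\tau_0)n_j\omega}}\;\le\;\frac1N+\frac1{1-2\tau_0}.
\]
If $\tau>\tau_0$, then $n_i(1-e^{-\tau})\ge N^{1/4}/2$. These terms sum to at most $(N^2+1)e^{-N^{1/4}/2}$.

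Thus~\eqref{eq:ladder} holds with a common value $v_j=1+o(1)$, and $g_j\ge\sqrt N-v_j\to\infty$. Theorem~\ref{thm:attack} gives
\[
\delta\opt(b)\;\ge\;\frac{1-o(1)}e\sum_j\kappa(\lambda_j)\,n_j\,e^{-n_j}\,\omega .
\]
By~\eqref{eq:kappa} and the hypotheses, the logarithm of $\kappa\,n\,e^{-n}$ is $3$-Lipschitz in $\log\lambda$. The intervals $[\lambda_je^{-\omega},\lambda_j]$ cover $[\lambda_-,\lambda_+]$, so the sum is at least $e^{-3\omega}$ times the stated integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
The exponent of $\btail$ is $n(\lambda)=N$, and every witness satisfies $\hat\lambda\ge N/\varepsilon$.

\emph{Upper bound.}
Assume $N\ge1$. Let $\omega=N^{-1/2}$ and $\lambda_j=(N/\varepsilon)e^{j\omega}$ for $j\ge0$. Let $M_j\opt$ be the supremum of $M$ on $[\lambda_j,\lambda_{j+1}]$. By~\eqref{eq:witness},
\[
(S-\varepsilon)_+\;\le\;\sum_{j\ge0}\frac{(\log M_j\opt-N)_+}{\lambda_j},
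\qquad\text{where}\qquad
\sum_{j\ge0}\frac1{\lambda_j}\le\frac\varepsilon N\bigl(1+\sqrt N\bigr).
\]
Corollary~\ref{cor:excess} and~\eqref{eq:hockey} now give
\[
\delta\opt(\btail)\;\le\;\delta\Bigl(3+\frac{\sqrt N+150}{e^2}\Bigr)\frac\varepsilon N\bigl(1+\sqrt N\bigr)\;=\;\frac{\varepsilon\delta}{e^2}\bigl(1+O(N^{-1/2})\bigr).
\]

\emph{Lower bound.}
Take $\lambda_-=(N+\sqrt N)/\varepsilon$ and $\lambda_+=N\lambda_-$. On this interval, $\lambda\btail(\lambda)=\lambda\varepsilon-N\ge\sqrt N$. Corollary~\ref{cor:dense} and~\eqref{eq:kappa} give
\[
\delta\opt(\btail)\;\ge\;(1-o(1))\,\frac{N\delta}{e^2}\int_{\lambda_-}^{\lambda_+}\frac{d\lambda}{\lambda(1+\lambda)}\;=\;(1-o(1))\,\frac{\varepsilon\delta}{e^2}.\qedhere
\]
\end{proof}

To treat all sound curves at once, we record what soundness implies about their values.

\begin{lemma}\label{lem:sound}
Let $\delta\le1/10$, let $b$ be $(\varepsilon,\delta)$-sound, and let $\lambda\in\Lambda$. Then:
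\begin{enumerate}
\item[(a)] $b(\lambda)\le\varepsilon+3\delta$;
\item[(b)] $e^{\lambda b(\lambda)}\le1+e(1+\lambda)\delta e^{\lambda\varepsilon}$ if $\lambda\le1/(10\delta)$;
\item[(c)] $b(\lambda)\le2e^{\varepsilon+1}\delta$ if $\lambda\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:hockey}, $\mathsf A(q,x)$ is not $(\varepsilon,\delta)$-DP when $q(1-e^{\varepsilon-x})>\delta$. Its R\'enyi divergence then exceeds $b(\lambda)$. For (a), take $\mathsf{RR}(\varepsilon+3\delta)$. Its divergences are at most $\varepsilon+3\delta$, and $(1-e^{-3\delta})/2>\delta$. For (b), take $x=\varepsilon+\log(1+1/\lambda)$ in~\eqref{eq:cost}, and let $q$ decrease to $(1+\lambda)\delta\le1/5$. For (c), take $q=2\delta$ and $x=\varepsilon+1$ in~\eqref{eq:cost}, and use $e^{\lambda x}-1\le\lambda e^x$ for $\lambda\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
Implied constants may depend on $\varepsilon$, and $\delta$ is sufficiently small.

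\emph{Lower bound.}
The exponent of $\bref$ is $n(\lambda)=N+\log\kappa(\lambda)$, so $\kappa e^{-n}=\delta$. By~\eqref{eq:kappa}, $n$ is nonincreasing and $1$-Lipschitz in $\log\lambda$. It also satisfies $N-2-\log\lambda\le n(\lambda)\le N$ for $\lambda\ge1$. Corollary~\ref{cor:dense} applies with $\lambda_-=2N/\varepsilon$ and $\lambda_+=e^{N-2\sqrt N}$, and it gives
\[
\delta\opt(\bref)\;\ge\;(1-o(1))\,\frac\delta e\int_{\log(2N/\varepsilon)}^{N-2\sqrt N}(N-2-z)\,dz\;=\;(1-o(1))\,\frac{N^2\delta}{2e}.
\]
The same bound holds for every $b\ge\bref$.

\emph{Upper bound.}
Let $b$ be sound, and set $\lambda_{\rm lo}=2N/\varepsilon$ and $\lambda_{\rm hi}=1/(10\delta)$. We bound the contribution to $\E[(1-e^{\varepsilon-S})_+]$ from each of four ranges of the witness.

\emph{Case 1: $\lambda_{\rm lo}\le\hat\lambda\le\lambda_{\rm hi}$.}
Let $\omega=N^{-1/2}$ and $\lambda_j=\lambda_{\rm lo}e^{j\omega}$ for those $j\ge0$ with $\lambda_j\le\lambda_{\rm hi}$. There are at most $N^{3/2}+1$ such indices. Suppose that $\hat\lambda\in[\lambda_j,\lambda_je^\omega]$. Since $1\le\delta^2e^{\hat\lambda\varepsilon}$, Lemma~\ref{lem:sound}(b) gives
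\[
e^{-n(\hat\lambda)}\;\le\;e(2+\hat\lambda)\delta\;\le\;e^{1+2\omega}\lambda_j\delta\;=:\;e^{-n_j},
\]
where we used $2/\hat\lambda\le\varepsilon/N\le\omega$. The numbers $n_j$ satisfy $1\le n_j\le N-j\omega$, because $1\le\lambda_{\rm lo}$ and $\lambda_j\le\lambda_{\rm hi}$. In particular, $\sum_jn_j\omega\le N^2/2+N\omega$.

Let $M_j\opt$ be the supremum of $M$ on $[\lambda_j,\lambda_je^\omega]$. By~\eqref{eq:witness}, $(S-\varepsilon)_+\le(\log M_j\opt-n_j)_+/\lambda_j$. Corollary~\ref{cor:excess} bounds the total contribution by
\[
\sum_je^{1+2\omega}\delta\Bigl(3+\frac{n_j\omega+150}{e^2}\Bigr)\;\le\;\frac{N^2\delta}{2e}\bigl(1+O(N^{-1/2})\bigr).
\]

\emph{Case 2: $\hat\lambda>\lambda_{\rm hi}$.}
Lemmas~\ref{lem:basic} and~\ref{lem:sound}(a) give $\Psi(\lambda_{\rm hi})\le\lambda_{\rm hi}(\varepsilon+3\delta)$. Therefore
\[
(S-\varepsilon)_+\;\le\;\frac{e^{\lambda_{\rm hi}(S-\varepsilon)}}{e\lambda_{\rm hi}}\;\le\;\frac{e^{0.3}M(\lambda_{\rm hi})}{e\lambda_{\rm hi}},
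\]
and the contribution is at most $5\delta$.

\emph{Case 3: $1\le\hat\lambda<\lambda_{\rm lo}$.}
Fix an integer $1\le j\le\lambda_{\rm lo}$, and let $a_j=e(j+2)\delta e^{(j+1)\varepsilon}$. If $j\le\hat\lambda<j+1$, then Lemma~\ref{lem:sound}(b) gives $\Psi(j)\le\Psi(\hat\lambda)\le\log(1+a_j)$.

Stop the interaction just before $\sum_t\psi_t(j)$ would exceed $\log(1+a_j)$, and let $S^{(j)}$ be the privacy loss of the stopped interaction. The decision to stop depends only on the past. Since $\psi_t\ge0$, we have $S^{(j)}=S$ whenever $j\le\hat\lambda<j+1$. Lemma~\ref{lem:basic} gives $\E[e^{jS^{(j)}}]\le1+a_j$. Also, $\E[S^{(j)}]\ge0$, because it is a Kullback--Leibler divergence. Hence
\[
\E\bigl[e^{jS^{(j)}}-1-jS^{(j)}\bigr]\;\le\;a_j .
\]
The function $e^{js}-1-js$ is nonnegative. For $s\ge\varepsilon$ it is at least $ce^{js}$, where $c=1-(1+\varepsilon)e^{-\varepsilon}>0$. Using $(s-\varepsilon)_+\le e^{j(s-\varepsilon)}/(ej)$, we obtain
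\[
\E\bigl[(S^{(j)}-\varepsilon)_+\bigr]\;\le\;\frac{a_je^{-j\varepsilon}}{ejc}\;\le\;\frac{3e^\varepsilon\delta}c .
\]
There are $O(N)$ values of $j$, so this range contributes $O(N\delta)$.

\emph{Case 4: $\hat\lambda<1$.}
Jensen's inequality and Lemma~\ref{lem:sound}(c) give $\sum_t\E_t[L_t]\le2e^{\varepsilon+1}\delta$, and each term is nonnegative. Stop just before this sum would exceed that bound, and call the resulting loss $S^{(0)}$. Then $S^{(0)}=S$ whenever $\hat\lambda<1$. Moreover, $\E[S^{(0)}]\le2e^{\varepsilon+1}\delta$ and $\E[e^{-S^{(0)}}]\le1$. The function $s+e^{-s}-1$ is nonnegative, and it increases for $s>0$. Markov's inequality gives
\[
\Prob(S^{(0)}>\varepsilon)\;\le\;\frac{2e^{\varepsilon+1}\delta}{\varepsilon+e^{-\varepsilon}-1}\;=\;O(\delta).
\]

Adding the four contributions proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
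Let $\Phi(u)=e^{u-1}$ for $u\le1$ and $\Phi(u)=u$ for $u>1$. This function is continuously differentiable and satisfies
\[
u_+\le\Phi(u)\le e^{u-1},\qquad\Phi'(u)\le e^{u-1},\qquad u\Phi'(u)\le\Phi(u).
\]
Consider a path with $S>\varepsilon$ and witness $\hat\lambda$, and let $x=S-b(\hat\lambda)$. For $\lambda\le\hat\lambda$, Lemma~\ref{lem:basic} gives $\Psi(\lambda)/\lambda\le b(\hat\lambda)$, so $e^{\lambda x}\le M(\lambda)$. On $[\lambda_0,\hat\lambda]$, define
\[
u(\lambda)=\lambda x-n(\lambda)=\lambda\bigl(x+b(\lambda)-\varepsilon\bigr),\qquad\qquad U(\lambda)=\Phi(u(\lambda))/\lambda .
\]
Then $U(\hat\lambda)\ge S-\varepsilon$ and $U(\lambda_0)\le e^{-n(\lambda_0)-1}M(\lambda_0)/\lambda_0$. Since $u'=u/\lambda+\lambda b'$ and $b'\ge0$,
\[
U'\;=\;\Phi'(u)\,b'+\frac{u\Phi'(u)-\Phi(u)}{\lambda^2}\;\le\;e^{-n-1}M\,b' .
\]
Integrating from $\lambda_0$ to $\hat\lambda$ shows that, on every path,
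\[
(S-\varepsilon)_+\;\le\;\frac1e\left(\frac{e^{-n(\lambda_0)}}{\lambda_0}M(\lambda_0)+\int_\Lambda e^{-n(\lambda)}M(\lambda)\,b'(\lambda)\,d\lambda\right).
\]
The general bound follows by taking expectations and using $\E[M(\lambda)]\le1$.

For $\btail$, orders below $N/\varepsilon$ have a negative budget and can be dropped. We thus take $\Lambda=[N/\varepsilon,\infty)$, where $e^{-n}=\delta$ and $\int_\Lambda b'=\varepsilon$. For $\bref$, differentiation gives $b'(\lambda)=(N-\log(1+\lambda))/\lambda^2$, which lies in $[0,N/\lambda^2]$ when $\lambda\le1/\delta-1$. In addition, $e^{-n(\lambda)}=\delta/\kappa(\lambda)\le e\delta\lambda(1+1/\lambda_0)$ for $\lambda\ge\lambda_0$. Substituting these values gives~\eqref{eq:explicit}.
\end{proof}

\end{document}
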